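# A Strongly Polynomial Approximation Scheme for the Multicommodity Flow Problem with Holding Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of draining $K$ commodities from a network with $n$ nodes and $m$ arcs in continuous time. Arc capacities are finite, flow and holding costs are linear and nonnegative, and all data are constant in time. Fleischer and Sethuraman showed how to find a drainage of cost $(1+\varepsilon)\mathsf{OPT}+\delta$. Their running time and their number of breakpoints grow with $\log\frac1\delta$ and with the length of the input numbers. We find a drainage of cost at most $(1+\varepsilon)\mathsf{OPT}$ with a number of arithmetic operations polynomial in $n$, $m$, $K$ and $\frac1\varepsilon$ alone. It consists of $O(nmK\log(nmK)/\sqrt\varepsilon)$ intervals of constant flow, whatever the data.

If every storage capacity is zero or infinite, then $O(nK\log(nK)/\sqrt\varepsilon)$ intervals suffice, and we show that $\Omega(nK/(\sqrt\varepsilon\log\frac1\varepsilon))$ can be necessary. The scheme extends to prescribed routes, and to draining problems with a general integer dynamics matrix. In the latter case the bounds depend on the entries of that matrix but on no other numerical data, and some dependence on the matrix is unavoidable.

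## 1 Introduction

We study separated continuous linear programs in which a system of buffers must be emptied at minimum cost. Our main result is an approximation scheme whose operation count and output size do not depend on the costs, capacities or supplies. We first formulate the problem and explain why such a bound is of interest. We then review earlier work and summarize our results.

### 1.1 Problem description and formulation

Let $(V\cup\{s\},A)$ be a directed network with sink $s$, and let $n=|V|$ and $m=|A|$. Commodity $k\in\{1,\dots,K\}$ starts with $d_k^\circ(v)$ units at node $v$. This node can store $a_k(v)$ units of the commodity, at cost $h_k(v)$ per unit of flow and time. Sending one unit across arc $e$ costs $c_k(e)$, and the flow rates must satisfy $\sum_k f_k(e,t)/\mu_k(e)\le 1$ for given finite capacities $\mu_k(e)$.

**The multiflow problem with holding costs (MHC):** Move all supplies to $s$ in finite time at minimum total cost. In the *free flow* version, a commodity may use any arc on which its capacity is positive. In the *fixed paths* version, each commodity follows a prescribed route, which need not be simple.

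Both versions are instances of the following program, which has $p$ *buffers*, $q$ *activities*, and a free finite horizon $T$:

$$
\begin{aligned}
\text{minimize}\quad & \int_0^T [c^{\mathsf T}f(t)+h^{\mathsf T}d(t)]\,dt\\
\text{subject to}\quad & d(t)=d^\circ-G\int_0^t f(\theta)\,d\theta,\qquad d(T)=0,\\
& Rf(t)\le \mathbf 1,\qquad f(t)\ge0,\qquad 0\le d(t)\le a .
\end{aligned}
\tag{D}
$$

Here $G\in\mathbb Z^{p\times q}$. The data $R,c,h,d^\circ,a$ are nonnegative and rational, except that entries of $a$ may be infinite. We assume that $d^\circ\le a$ and that $R$ has no zero column. We write $\mathsf{OPT}$ for the infimum of the cost.

For free flow, $p=nK$ and $q\le mK$, and $G$ is block diagonal with one node-arc incidence matrix per commodity.

### 1.2 Motivation

Program (D) is the fluid relaxation of a job shop with holding costs. Its solution serves as a template for a discrete schedule, and each breakpoint is a moment at which machines are reallocated. It is therefore natural to ask how many reallocations a good schedule needs. Is this number determined by the size of the shop and the desired accuracy, or must it grow with the spread of the processing rates, inventories and costs? The same question applies to the work needed to find the schedule.

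### 1.3 Previous work and related problems

Anderson, Nash and Perold [1] established the existence of piecewise constant optimal solutions for separated continuous linear programs with linear data. Pullan [13] and Luo and Bertsimas [12] gave convergent discretization methods. Weiss [17] developed a simplex method, which was later revised for large instances [14]. Wang, Zhang and Yao [16] gave an approximation algorithm for the conic case with an additive, data-dependent error bound. Bampou and Kuhn [2] proved convergence of polynomial approximations.

The closest work, and to our knowledge the best worst-case guarantee for MHC, is that of Fleischer and Sethuraman [6]. They prove that the optimal holding cost rate is convex and decreasing in time. They then solve one linear program on a geometric time grid, and obtain cost $(1+\varepsilon)\mathsf{OPT}+\delta$ with

$$O\!\left(\varepsilon^{-1/2}\log (T h^{\mathsf T}d^\circ/\delta)\right)$$

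intervals, where $T$ bounds the horizon. One can remove the additive term by taking $\delta$ to be $\varepsilon$ times a lower bound on $\mathsf{OPT}$. The logarithmic factor remains, and it depends on both $\varepsilon$ and the numerical data.

For static linear programs, Tardos [15] and Frank and Tardos [8] showed how to remove costs and right-hand sides from the running time. We use both results. They do not apply directly to the linear program of [6], because its dimension depends on the data and its constraint matrix contains the capacities.

### 1.4 Our Contribution

We give a strongly polynomial approximation scheme for both versions of MHC. It returns a control of cost at most $(1+\varepsilon)\mathsf{OPT}$, and its operation count is polynomial in the combinatorial size of the instance and in $\frac1\varepsilon$. For free flow, the control has

$$O\!\left(\varepsilon^{-1/2}\min\{nmK\log(nmK),\ \log(nmKU)\}\right)$$

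constant pieces, where $U$ bounds the integers in the input. The first term is independent of the data. The second improves the logarithmic factor of [6] by removing $\delta$ without introducing $\varepsilon$.

When each storage capacity is zero or infinite, we obtain $O(nK\log(nK)/\sqrt\varepsilon)$ pieces. Section 5 shows that this is optimal up to logarithmic factors in $nK$ and $\frac1\varepsilon$. For general $G$, our bounds involve the logarithm of its largest subdeterminant, and Section 5 shows that this term cannot be dropped.

The proof has two parts. Section 3 shows that a near-optimal control needs fine resolution only near a small number of *time scales*, and that two pieces suffice to bridge the long stretches between them. These scales depend on the unknown solution. Section 4 uses the resulting bound on the number of pieces to construct a larger grid that can be computed in advance. We optimize on that grid and then compress the result.

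Unlike the extensions in [6], our results are restricted to linear costs, constant data and finite arc capacities.

## 2 Preliminaries

### 2.1 Input form and size

Finite input numbers are ratios of integers of absolute value at most $U$, and $\varepsilon\in(0,1]$ is rational. Let $\kappa\ge1$ be a known integer bound on the absolute values of the subdeterminants of $G$. For free flow we take $\kappa=1$, and in general Hadamard's bound will do. Logarithms have base 2, and inside $O(\cdot)$ they are taken to be at least 1.

We call an algorithm *efficient* if it has two properties. First, it uses a number of additions, subtractions, multiplications, divisions and comparisons that is polynomial in the dimensions of $G$ and $R$, in $\log\kappa$, and in the reciprocal of its accuracy parameter. Second, its numbers have length polynomial in these quantities and the input length.

### 2.2 Notation and Definitions

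Let $\mu_j=1/\max_k R_{kj}$ be the largest possible rate of activity $j$. For $x\ge0$, the *load* $\|x\|_R=\max_k(Rx)_k$ is the time needed to perform the amounts $x$. The load is monotone and subadditive, and

$$\max_j x_j/\mu_j\ \le\ \|x\|_R\ \le\ \sum_j x_j/\mu_j. \tag{1}$$

A *state* is a vector $d$ with $0\le d\le a$. A *piece* is a pair $(x,\Delta)$ with $x\ge0$ and $\|x\|_R\le\Delta$, which stands for the rate $x/\Delta$ used for time $\Delta$. It leads from $d$ to $d'=d-Gx$ at cost

$$c^{\mathsf T}x+\tfrac12\Delta\,h^{\mathsf T}(d+d').$$

Pieces of length zero are discarded. A *schedule from $d$* is a finite sequence of pieces leading from $d$ through states to $0$. Unless specified otherwise, schedules start from $d^\circ$.

For a given schedule, $0=t_0<\dots<t_N$ are its breakpoints, $H(t)=h^{\mathsf T}d(t)$ is its holding cost rate, and $F(\alpha,\beta)=\int_\alpha^\beta f$. We extend $f$ and $d$ by zero after $t_N$.

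To *average* a control over $[\alpha,\beta]$ is to replace it there by the piece $(F(\alpha,\beta),\beta-\alpha)$. This preserves feasibility and flow cost, and replaces $H$ by its chord. Averaging over fine partitions shows that $\mathsf{OPT}$ is also the infimum over schedules.

Problem (D) is feasible exactly when $Gx=d^\circ$ has a solution $x\ge0$. If $h^{\mathsf T}d^\circ=0$, a cheapest such $x$, run as one piece, is optimal. Both cases are handled by (A) below. We therefore assume feasibility and $h^{\mathsf T}d^\circ>0$. Since rates are bounded, this implies $\mathsf{OPT}>0$.

### 2.3 Tools

We use four known results.

**(A) Linear programming [15].** A linear program with an integer constraint matrix can be solved with a number of arithmetic operations polynomial in the encoding length of that matrix, on numbers of length polynomial in the input. Over a polytope, repeated calls yield an optimal vertex.

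**(B) Conformal decomposition (see [5, Lemma 2.1 and Proposition 3.2]).** Call a nonzero vector of the subspace $\{(x,u):u=Gx\}$ *elementary* if its support is minimal. Every vector of the subspace is a sum of at most $p+q$ elementary vectors whose nonzero entries agree with it in sign. The ratio of two nonzero entries of an elementary vector is at most $\kappa$ in absolute value.

Such a decomposition can be computed efficiently. Use (A) to find an extreme ray of the cone of sign-compatible vectors, subtract the largest admissible multiple, and repeat.

**(C) Simultaneous approximation [11].** Given $v\in\mathbb Q^b$ and a rational $\theta\in(0,1)$, one can find in polynomial time $P\in\mathbb Z^b$ and an integer $1\le Q\le2^{b^2}\theta^{-b}$ with $\|Qv-P\|_\infty\le\theta$.

**(E) The Frank–Wolfe method (see [9, Theorem 1]).** Let $\Phi$ be convex and differentiable on a polytope. Suppose that for all points $u,v$ of the polytope and all $\gamma\in[0,1]$,

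$$\Phi(u+\gamma(v-u))\le\Phi(u)+\gamma\nabla\Phi(u)^{\mathsf T}(v-u)+C\gamma^2/2.$$

Start from any point $u^0$, let $v^i$ minimize $\nabla\Phi(u^i)^{\mathsf T}v$ over the polytope, and set $u^{i+1}=u^i+\frac{2}{i+2}(v^i-u^i)$. Then $\Phi(u^i)\le\min\Phi+2C/(i+2)$ for $i\ge1$.

## 3 Structure and Use of Time Scales

Section 3.1 measures the cost of averaging. Section 3.2 identifies the time scales of a schedule. Section 3.3 combines the two to compress any near-optimal schedule.

### 3.1 Averaging and convexity

Call a schedule *convex* if $H$ is convex and nonincreasing. The first lemma is the averaging argument of [6].

**Lemma 3.1** *Any schedule can be made convex, without increasing its cost, by averaging between some of its breakpoints.*

**Proof:** Average between consecutive vertices of the lower convex hull of the points $(t_l,H(t_l))$. The new holding cost rate is this hull. It is nonnegative and ends at zero, so it is nonincreasing. □

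For the rest of this section, $z$ is a convex schedule of cost $\Lambda$. Since $H$ is nonincreasing,

$$c^{\mathsf T}F(\alpha,\beta)+(\beta-\alpha)H(\beta)\le\Lambda,\qquad\text{and in particular}\qquad tH(t)\le\Lambda. \tag{2}$$

**Lemma 3.2** *There are weights $\nu_1,\dots,\nu_N\ge0$ with $\sum_l\nu_l\le\Lambda$ such that*

*(i) averaging over $[\alpha,\beta]$ raises the cost by at most $\sum_{\alpha<t_l<\beta}\nu_l\,(\beta-\alpha)^2/(4t_l^2)$;*

*(ii) for every $t>0$, $\ \sum_{t\le t_l\le2t}\nu_l\le4\int_{t/2}^{2t}[H(\theta)-H(2t)]\,d\theta$.*

**Proof:** Write $H(\theta)=\sum_l\sigma_l\max\{t_l-\theta,0\}$ with $\sigma_l\ge0$, and put $\nu_l=\sigma_lt_l^2/2$. Then $\sum_l\nu_l=\int H\le\Lambda$.

Averaging changes the $l$th term only if $\alpha<t_l<\beta$. Its integral then grows by $\sigma_l(t_l-\alpha)(\beta-t_l)/2\le\sigma_l(\beta-\alpha)^2/8$, which gives (i).

Every term contributes nonnegatively to the integral in (ii). A term with $t\le t_l\le 2t$ contributes $\sigma_l(t_l-t/2)^2/2\ge\nu_l/4$. □

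### 3.2 Time scales

Let $\mathcal T$ be a finite nonempty set of positive numbers, called *scales*. An interval $[\alpha,\beta]$ with $0\le\alpha<\beta$ is *$L$-clear* if each $\tau\in\mathcal T$ satisfies $\tau\le\alpha/L$ or $\tau\ge L\beta$.

For $M\ge1$, we call $(\mathcal T,M)$ a *scale system* for $z$ if the following holds. Whenever $L\ge M$, the interval $[\alpha,\beta]$ is $L$-clear, and $g$ is a schedule from $d(\beta)$ of cost at most $2\Lambda$, there is a schedule from $d(\alpha)$ with at most two more pieces than $g$ and with cost at most

$$\operatorname{cost}(g)+c^{\mathsf T}F(\alpha,\beta)+(\beta-\alpha)H(\beta)+M\Lambda/L. \tag{3}$$

We call this schedule a *shortcut*. Up to a small error, it pays only the final holding cost rate $H(\beta)$ throughout the interval.

Let $r_0\le pq$ be the number of pairs $(i,j)$ such that $h_i>0$ and buffer $i$ and activity $j$ belong to the same diagonal block of $G$. There may be just one block.

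**Lemma 3.3** *The numbers $\sqrt{\Lambda/(h_i\mu_j)}$ for these $r_0$ pairs, together with $M=2pq\kappa$, form a scale system.*

**Proof:** Let $F=F(\alpha,\beta)$, and decompose $(F,GF)=\sum_k(x^k,u^k)$ as in (B). Each $x^k$ is nonnegative. Subtracting any subset of the $u^k$ from $d(\alpha)$ gives a vector that lies coordinatewise between $d(\alpha)$ and $d(\beta)$, and is therefore a state.

Consider a term with $h^{\mathsf T}u^k>0$. Let $i=i(k)$ maximize $h_i$ subject to $u^k_i>0$, and let $j=j(k)$ minimize $\mu_j$ subject to $x_j^k>0$. An elementary vector is supported in one block, so $\tau_k=\sqrt{\Lambda/(h_i\mu_j)}$ is a scale. By (1) and (B),

$$\|x^k\|_R\le\frac{q\kappa\, u_i^k}{\mu_j}=q\kappa\,\frac{\tau_k^2}{\Lambda}\,h_iu_i^k,
\qquad
h^{\mathsf T}u^k\le p\kappa\, h_ix_j^k=p\kappa\,\frac{\Lambda}{\tau_k^2}\,\frac{x_j^k}{\mu_j}. \tag{4}$$

Call such a term *fast* if $\tau_k\le\alpha/L$ and *slow* if $\tau_k\ge L\beta$. Let $y$ be the sum of the fast $x^k$. The shortcut consists of $(y,\|y\|_R)$, then $(F-y,\beta-\alpha)$, and then $g$. The two new pieces are feasible and have total flow cost $c^{\mathsf T}F$.

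Sign compatibility gives $\sum_{\text{fast}}h_{i(k)}u^k_{i(k)}\le H(\alpha)$. Hence $\|y\|_R\le q\kappa\alpha^2H(\alpha)/(L^2\Lambda)$ by (4). The holding cost rate during the first piece is at most $H(\alpha)$. By (2), this piece has holding cost at most $q\kappa\Lambda/L^2$.

Similarly, $\sum_{\text{slow}}x^k_{j(k)}/\mu_{j(k)}\le\sum_jF_j/\mu_j\le q\beta$. By (4), the holding cost rate during the second piece is at most

$$H(\beta)+\sum_{\text{slow}}h^{\mathsf T}u^k\le H(\beta)+\frac{pq\kappa\Lambda}{L^2\beta}.$$

The two pieces thus have holding cost at most $(\beta-\alpha)H(\beta)+2pq\kappa\Lambda/L^2$, which implies (3). □

We say that (D) is *monotone* if every column of $G$ has at most one positive entry and every $a_i$ is $0$ or $\infty$. The first condition says that each activity draws from at most one buffer, as in a network. For monotone problems, one scale per buffer is enough and $\kappa$ plays no role. The reason is that a small remainder in a buffer can follow the route taken earlier by a much larger amount.

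**Lemma 3.4** *Suppose that (D) is monotone, and let $D_i=\max_td_i(t)$. The numbers $\tau_i=\Lambda/(h_iD_i)$, for those $i$ with $h_iD_i>0$, together with $M=26p$, form a scale system.*

**Proof:** We first show that a piece can be thinned to fit a smaller starting vector:

$(*)$ If $x\ge0$, $d-Gx\ge0$ and $0\le d'\le d$, then some $0\le x'\le x$ satisfies $0\le d'-Gx'\le d-Gx$.

Split $G=G^+-G^-$ into positive and negative parts, and let $b=d+G^-x$. For $\theta\in[0,1]^p$, put $x'_j=\theta_ix_j$ if $G_{ij}>0$, and put $x_j'=0$ if column $j$ has no positive entry. Map $\theta$ to the vector with entries $(d'+G^-x')_i/b_i$, reading $0/0$ as $0$. This is a continuous map of $[0,1]^p$ into itself, so it has a fixed point. At that point,

$$(d'-Gx')_i=\theta_ib_i-\theta_i(G^+x)_i=\theta_i(d-Gx)_i,$$

which proves $(*)$.

Now let $[\alpha,\beta]$ be $L$-clear, and put $\eta=2p/L\le1$. Call buffer $i$ *early* if $\tau_i$ is defined and $\tau_i\le\alpha/L$. By (2), an early buffer has $d_i(\alpha)\le D_i/L$, and it attains $D_i$ at some time $s_i\le\tau_i\le\alpha$. Every other buffer has $h_iD_i\le\Lambda/(L\beta)$.

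For each early $i$, apply $(*)$ to $d(s_i)$, $F(s_i,\alpha)$ and $D_ie_i$, where $e_i$ is a unit vector. We obtain $0\le y^i\le F(0,\alpha)$ such that $u^i=D_ie_i-Gy^i$ satisfies $0\le u^i\le d(\alpha)$. Consider the equations

$$\gamma_i=\Big(d_i(\alpha)+\sum_{k\text{ early}}\gamma_ku_i^k\Big)\Big/D_i\qquad(i\text{ early}).$$

If all $\gamma_k$ lie in $[0,2/L]$, the right side lies in $[0,(1+\eta)/L]\subseteq[0,2/L]$. So the equations have a solution in this range. Put $y=\sum_i\gamma_iy^i$ and $d'=d(\alpha)-Gy$. Then

$$0\le y\le\eta F(0,\alpha),\qquad 0\le d'\le(1+\eta)d(\alpha),\qquad d_i'=0\ \text{ for early } i. \tag{5}$$

The shortcut begins with the piece $(y,\eta\alpha)$, which costs at most $2\eta\Lambda$ by (2). It ends in the state $d'$, and $h^{\mathsf T}d'\le(1+\eta)p\Lambda/(L\beta)$.

Next, take the piece $(F(\alpha,\beta),\beta-\alpha)$ followed by $g$, and multiply all amounts and lengths by $1+\eta$. Since each $a_i$ is $0$ or $\infty$, this is a schedule from $(1+\eta)d(\alpha)$. Applying $(*)$ to its pieces in turn gives a schedule from $d'$ with the same lengths and with no larger amounts or states.

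Let $X$ be the sum of the first three terms of (3), so that $X\le3\Lambda$ by (2). The total cost is at most

$$2\eta\Lambda+(1+\eta)^2\Big(X+\frac{p\Lambda}{L}\Big)\le X+11\eta\Lambda+\frac{4p\Lambda}{L}=X+\frac{26p\Lambda}{L}.\qquad\square$$

### 3.3 A graded discretization

In a near-optimal schedule, no shortcut can save much. This forces the weights $\nu_l$ to decay away from the scales, so the discretization can become coarser there.

**Lemma 3.5** *Let $(\mathcal T,M)$ be a scale system for $z$ with $|\mathcal T|=r$. Let $\omega\ge4$ be a power of two, and suppose that $\Lambda-\mathsf{OPT}\le\Lambda/(r\omega^2)$. Then there is a schedule with $O(r\omega\log(Mr))$ pieces and cost at most $(1+13/\omega^2)\Lambda$.*

**Proof:** Put $k_0=\lceil\log(8Mr)\rceil$ and $k_1=k_0+4\log\omega$. The *zone* of a scale $\tau$ is $[2^{-k_1}\tau,2^{k_1}\tau]$. Divide it into the *blocks* $[2^k\tau,2^{k+1}\tau]$ for $-k_1\le k<k_1$. Divide block $k$ into $\omega_k$ equal *cells*, where

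$$\omega_k=\omega\quad\text{if }|k|\le k_0,\qquad\qquad \omega_k=\omega/2^{\lfloor s/4\rfloor}\quad\text{if }|k|=k_0+s,\ s\ge1.$$

Each zone has $O(\omega k_0)$ cells.

Mark $0$ and $t_N$. For each cell endpoint in $[0,t_N]$, also mark the last breakpoint at or before it and the first breakpoint at or after it. This gives $O(r\omega k_0)$ marks.

Let $\alpha<\beta$ be consecutive marks. If $[\alpha,\beta]$ is a single piece of $z$, we keep it. Otherwise $(\alpha,\beta)$ contains no cell endpoint. In that case we call the interval *short* if $(\alpha,\beta)$ meets a zone, and a *gap* if it does not. We process the intervals from last to first, averaging over the short ones and taking shortcuts over the gaps. Each interval adds at most two pieces. It remains to bound the increase in cost.

*Gaps.* The complement of the zones in $[0,\infty)$ has at most $r+1$ components. The only possible marks in the closure of a component are its first and last breakpoints. So there are at most $r+1$ gaps. Each is $2^{k_1}$-clear, and $(\beta-\alpha)H(\beta)\le\int_\alpha^\beta H$. By (3), the gaps add at most

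$$(r+1)M\Lambda/2^{k_1}\le\Lambda/(4\omega^4).$$

*Short intervals.* Let $t_l$ be a breakpoint inside a short interval, and let $\tau$ be a scale nearest to $t_l$ in ratio. The interval lies in some zone, so $t_l$ lies in the zone of $\tau$. Hence the interval lies in one cell of some block $k$ of $\tau$. Assign $t_l$ to the pair $(\tau,k)$. The cell has length at most $t_l/\omega_k$, so by Lemma 3.2(i) this breakpoint adds at most $\nu_l/(4\omega_k^2)$. The pairs with $|k|\le k_0$ therefore add at most $\Lambda/(4\omega^2)$ in total.

Now let $|k|=k_0+s$ with $s\ge1$, and suppose that some $t_l$ is assigned to $(\tau,k)$. Every scale differs from $t_l$ by a factor of at least $2^{|k|-1}$. The interval $[\alpha',\beta']=[2^{k-1}\tau,2^{k+1}\tau]$ is contained in $[t_l/4,2t_l]$. It is therefore $L$-clear for $L=2^{|k|-3}\ge2^sMr$.

Follow $z$ until time $\alpha'$ and then take a shortcut, with $g$ equal to the part of $z$ after $\beta'$. The result costs at least $\mathsf{OPT}$, so

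$$\int_{\alpha'}^{\beta'}[H(t)-H(\beta')]\,dt\le\frac{M\Lambda}{L}+\Lambda-\mathsf{OPT}\le\frac{\Lambda}{r}\,(2^{-s}+\omega^{-2}).$$

By Lemma 3.2(ii), the breakpoints assigned to $(\tau,k)$ add at most $2^{s/2}\omega^{-2}(2^{-s}+\omega^{-2})\Lambda/r$. Summing over the scales and both signs of $k$ gives at most

$$\frac{2\Lambda}{\omega^2}\sum_{s=1}^{4\log\omega}\big(2^{-s/2}+2^{s/2}\omega^{-2}\big)\le\frac{2\Lambda}{\omega^2}\,(2.5+3.5)=\frac{12\Lambda}{\omega^2}.$$

These bounds total less than $13\Lambda/\omega^2<\Lambda$. By induction from the last interval, each schedule $g$ passed to a shortcut therefore costs at most $2\Lambda$, as the definition requires. □

Let $\Psi$ be the ratio of the largest to the smallest positive product $h_i\mu_j$.

**Theorem 3.6** *Problem (D) has a schedule of cost at most $(1+\varepsilon)\mathsf{OPT}$ with*

$$O\!\left(\varepsilon^{-1/2}\min\{r_0\log(pq\kappa),\ \log(pq\kappa\Psi)\}\right) \tag{6}$$

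*pieces. If (D) is monotone, it also has such a schedule with $O(\varepsilon^{-1/2}p\log p)$ pieces.*

**Proof:** Let $\omega$ be the least power of two with $\omega^2\ge16/\varepsilon$. Take any schedule of cost at most $(1+1/(pq\omega^2))\mathsf{OPT}$ and make it convex. Lemma 3.5 then applies to every scale system with at most $pq$ scales. It gives cost at most

$$(1+\omega^{-2})(1+13\omega^{-2})\mathsf{OPT}\le(1+\varepsilon)\mathsf{OPT}.$$

The monotone bound follows from Lemma 3.4.

For (6), start with the system $(\mathcal T,M)$ of Lemma 3.3, and let $E=2Mr_0$. Scan $\mathcal T$ in increasing order. Keep the first scale, and keep each later scale that exceeds $E$ times the last one kept. The resulting set $\mathcal T'$ has at most $\min\{r_0,\,1+\log\Psi/\log E\}$ elements. An interval that is $L$-clear for $\mathcal T'$ is $(L/E)$-clear for $\mathcal T$, so $(\mathcal T',EM)$ is a scale system. Lemma 3.5 now gives $O(\omega|\mathcal T'|\log E)$ pieces, which is within (6). □

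## 4 An Approximation Scheme for Minimum Cost Control

The proof of Theorem 3.6 needs a near-optimal schedule to start from. We construct a grid that supports one in Section 4.1, and optimize on it in Section 4.2. Sections 4.3 and 4.4 treat the two versions of MHC. Throughout, $\eta\le\frac1{10}$ is the reciprocal of an integer.

### 4.1 A computable grid

An amount of flow that matters may be a tiny difference between supplies and storage capacities. The decomposition of Frank and Tardos [8] lists the possible magnitudes of all such differences. We include their argument in the form that we need.

**Lemma 4.1** *Let $w\in\mathbb Q^b$, let $B\ge1$ be an integer, and put $\Gamma=2^{b^2+1}(4B)^b$. With a number of operations polynomial in $b$ and $\log B$, on numbers of polynomial length, one can find a set $\mathcal A$ of at most $b$ positive rationals with the following property. If $\zeta\in\mathbb Z^b$, $\|\zeta\|_1\le B$ and $\zeta^{\mathsf T}w\neq0$, then $\lambda/\Gamma\le|\zeta^{\mathsf T}w|\le B\lambda$ for some $\lambda\in\mathcal A$.*

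**Proof:** Set $w^1=w$. While $w^i\ne0$, add $\lambda_i=\|w^i\|_\infty$ to $\mathcal A$. Approximate $w^i/\lambda_i$ by bisection to accuracy $1/(4B\Gamma)$, and apply (C) to this approximation with $\theta=1/(4B)$. The input to (C) has length polynomial in $b$ and $\log B$. We obtain an integer $1\le Q_i\le\Gamma/2$ and an integer vector $P^i$ with

$$\|Q_iw^i/\lambda_i-P^i\|_\infty\le1/(2B).$$

Put $w^{i+1}=w^i-\lambda_iP^i/Q_i$. Every coordinate of $w^i$ that equals $0$ or $\pm\lambda_i$ is zero in $w^{i+1}$, so there are at most $b$ rounds. Each round multiplies a common denominator by $Q_i$, so lengths stay polynomial.

Given $\zeta$, let $i$ be the first index with $\zeta^{\mathsf T}P^i\ne0$. It exists because $w=\sum_i\lambda_iP^i/Q_i$. Then $\zeta^{\mathsf T}w=\zeta^{\mathsf T}w^i$. The absolute value of this number is at most $B\lambda_i$ and at least $(1-\frac12)\lambda_i/Q_i\ge\lambda_i/\Gamma$. □

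**Lemma 4.2** *One can efficiently compute a finite grid of times such that some schedule of cost at most $(1+4\eta)\mathsf{OPT}$ has all its breakpoints in the grid.*

**Proof:** The proof of Theorem 3.6 supplies an explicit integer $N=O(pq\log(pq\kappa)/\sqrt\eta)$ such that some schedule with $N'\le N$ pieces costs at most $(1+\eta)\mathsf{OPT}$. Put $S=N(p+q)$ and $B=(S\kappa)^S$. Apply Lemma 4.1 to the vector $w$ that lists $d^\circ$ and the finite entries of $a$. Let $W=(S+1)B\Gamma/\eta$.

For each $\lambda\in\mathcal A$ and each activity $j$, cover the *window*

$$[\lambda/(W\mu_j),\ W\lambda/\mu_j]$$

by a geometric sequence of ratio $1+\eta$. The grid consists of $0$ and all these sequences. It has $O(pq\log W/\eta)$ points, and $\log W$ is polynomial in $p,q,\log\kappa$ and $1/\eta$.

We now move the breakpoints of the schedule above into the windows. Its amounts and states form a point $u$ of the polyhedron

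$$d_l=d_{l-1}-Gx_l,\quad x_l\ge0,\quad 0\le d_l\le a\quad(1\le l\le N'),\qquad d_0=d^\circ,\quad d_{N'}=0. \tag{7}$$

There are at most $S$ variables, and the coefficients are integers of absolute value at most $\kappa$. By Cramer's rule, each coordinate of a vertex has the form $\zeta^{\mathsf T}w/D$, with $\zeta$ and $D$ integral, $\|\zeta\|_1\le B$ and $1\le D\le B$. So each nonzero coordinate of a vertex lies in $[\lambda/(B\Gamma),B\lambda]$ for some $\lambda\in\mathcal A$.

The polyhedron lies in the nonnegative orthant. Hence $u$ is a convex combination of at most $S+1$ vertices, plus a nonnegative vector. Discard that vector and all vertices of weight less than $\eta/(S+1)$, and renormalize the weights. The new point $u'$ satisfies (7) and $u'\le u/(1-\eta)$. Each of its coordinates is between $\eta/(S+1)$ times and one times the largest corresponding coordinate of a retained vertex. So each nonzero coordinate lies in $[\lambda/W,B\lambda]$ for some $\lambda\in\mathcal A$.

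Give piece $l$ of $u'$ the length $\|x'_l\|_R$. This is at most $1/(1-\eta)$ times its old length, so the cost grows by a factor of at most $(1-\eta)^{-2}$. By (1), each nonzero length lies in $[\lambda/(W\mu_j),\,qB\lambda/\mu_j]$ for some $\lambda$ and $j$. A positive breakpoint is between one and $N$ times the largest preceding length. Since $NqB\le W$, it lies in a window.

Finally, make this schedule convex, which adds no breakpoints, and average it over the grid. A grid interval that has a breakpoint $t_l$ in its interior has length at most $\eta t_l$. By Lemma 3.2(i), the final cost is at most

$$(1+\eta)(1-\eta)^{-2}(1+\eta^2/4)\,\mathsf{OPT}\le(1+4\eta)\mathsf{OPT}.\qquad\square$$

### 4.2 Optimizing on the grid

The linear program on the grid has $R$ in its constraint matrix, so (A) does not solve it efficiently. We move $R$ into a penalty term and remove the resulting overload by slowing the flow down. Fleischer and Skutella [7] make a similar trade between capacity and time.

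**Lemma 4.3** *A schedule of cost at most $(1+7\eta)\mathsf{OPT}$ can be computed efficiently.*

**Proof:** Let $\Delta_l$ be the lengths of the grid intervals. Let $\mathcal P$ be the polytope defined by (7), with one piece per grid interval, and by the bounds $x_{lj}\le\mu_j\Delta_l$. By (A), we can optimize linear functions over $\mathcal P$ efficiently.

With the lengths fixed, the cost is an affine function $Z$ on $\mathcal P$. Compute its minimum $Z_0$, which is positive because $h^{\mathsf T}d^\circ>0$. Let $Z^*$ be its minimum under the additional constraints $Rx_l\le\Delta_l\mathbf 1$. By (1), every point of $\mathcal P$ becomes a schedule when the lengths are multiplied by $q$. Together with Lemma 4.2, this gives

$$Z_0\le Z^*\le(1+4\eta)\mathsf{OPT}\le1.4\,qZ_0.$$

Define

$$\Phi(u)=\frac{Z(u)}{Z_0}+\frac{2q}{\eta^2}\sum_{k,l}\max\Big\{\frac{(Rx_l)_k}{\Delta_l}-1,\ 0\Big\}^2 .$$

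Each ratio $(Rx_l)_k/\Delta_l$ lies in $[0,q]$ on $\mathcal P$. If the sum has $J$ terms, then (E) applies with $C=4Jq^3/\eta^2$. After $2C/\eta$ iterations we have a point $u\in\mathcal P$ with

$$\Phi(u)\le Z^*/Z_0+\eta\le2q.$$

Each iterate is a convex combination of polynomially many vertices of $\mathcal P$, with weights of small length. Its length is therefore polynomial.

The last display implies $Z(u)\le(1+\eta)Z^*$ and $\|x_l\|_R\le(1+\eta)\Delta_l$ for all $l$. Multiplying the lengths by $1+\eta$ gives a schedule of cost at most $(1+\eta)^2(1+4\eta)\mathsf{OPT}\le(1+7\eta)\mathsf{OPT}$. □

**Theorem 4.4** *For every feasible instance of (D), a control of cost at most $(1+\varepsilon)\mathsf{OPT}$ that meets the bounds of Theorem 3.6 can be computed with a number of arithmetic operations polynomial in the dimensions of $G$ and $R$, in $\log\kappa$, and in $\frac1\varepsilon$. All numbers have length polynomial in these quantities and the input length.*

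**Proof:** Choose $\omega$ as in the proof of Theorem 3.6, and apply Lemma 4.3 with $\eta=1/(7pq\omega^2)$. Then carry out that proof, starting from the computed schedule. In the monotone case, use both scale systems and return the result with fewer pieces. We check that these steps are efficient.

The scales of Lemma 3.3 may be irrational. However, they are used only in comparisons, which we make after squaring. The marks themselves are breakpoints of the computed schedule, so they are rational.

A shortcut of Lemma 3.3 requires one decomposition (B). A shortcut of Lemma 3.4 requires a solution $y$ of (5), and one solution of $(*)$ for each subsequent piece. These are linear systems whose matrices consist of copies of $G$ and identity matrices, so (A) applies. We take vertex solutions. Each call then increases the length of a common denominator, and of the numerators, by a polynomial amount. There are polynomially many calls. □

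**Remarks.** 1. The grid of Lemma 4.2 does not depend on $c$ or $h$. One grid therefore supports a near-optimal schedule for every choice of nonnegative costs with $h^{\mathsf T}d^\circ>0$.

2. The polynomial in Theorem 4.4 has high degree. For data of moderate size, we do not claim that the algorithm is faster than that of [6].

### 4.3 Free flow controls

**Theorem 4.5** *For free flow MHC with finite arc capacities, a control of cost at most $(1+\varepsilon)\mathsf{OPT}$ can be computed with a number of arithmetic operations polynomial in $n,m,K$ and $\frac1\varepsilon$, on numbers of polynomial length. It has*

$$O\!\left(\varepsilon^{-1/2}\min\{nmK\log(nmK),\ \log(nmKU)\}\right)$$

*pieces. If each storage capacity is $0$ or $\infty$, the number of pieces is also $O(\varepsilon^{-1/2}nK\log(nK))$.*

**Proof:** The matrix $G$ is totally unimodular and has one block per commodity. So $\kappa=1$ and $r_0\le nmK$. Also $\Psi\le U^4$, and each column of $G$ has at most one positive entry. Apply Theorem 4.4. □

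### 4.4 Fixed flow paths

**Corollary 4.6** *Suppose that the prescribed routes have $P$ arcs in total, counted with repetition, and that arc capacities are finite. A control of cost at most $(1+\varepsilon)\mathsf{OPT}$ with $O(P^3/\sqrt\varepsilon)$ pieces can be computed with a number of arithmetic operations polynomial in $P$ and $\frac1\varepsilon$. If each storage capacity is $0$ or $\infty$, it has $O(P\log P/\sqrt\varepsilon)$ pieces.*

**Proof:** Introduce one buffer and one activity for each step of each route. If every storage capacity is $0$ or $\infty$, impose it on each visit separately. The resulting problem is monotone, with $p=P$.

Otherwise, repeated visits of a commodity to a node share that node's capacity. For each such commodity and node, add a buffer that records the total stored there. Its row of $G$ is the sum of the rows of the visits, its holding cost is zero, and its capacity is $a_k(v)$. Now $p\le2P$ and $q=P$. Each column has at most four nonzero entries, all equal to $\pm1$, so Hadamard's inequality allows $\kappa=2^P$. Apply Theorem 4.4. □

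## 5 Lower Bounds

We give two constructions. The first shows that the last bound of Theorem 4.5 is nearly tight. The second shows that, for general dynamics, the number of pieces is not polynomial in the dimensions alone.

### 5.1 Networks

We use the counting network of Disser and Skutella [4], a simplification of Zadeh's example [18], with slightly shifted costs. The network $\mathcal Z_0$ is a single arc $(v_0,w_0)$ of capacity 1 and cost $\frac12$. To obtain $\mathcal Z_i$ from $\mathcal Z_{i-1}$, add a source $v_i$, a sink $w_i$, and four arcs of capacity $b=2^{i-1}$. The arcs $(v_i,v_{i-1})$ and $(w_{i-1},w_i)$ have cost 0. The arcs $(v_i,w_{i-1})$ and $(v_{i-1},w_i)$ have cost $b$.

**Lemma 5.1** *For $0\le\rho\le2^i$, the minimum cost $C_i(\rho)$ of a static flow of value $\rho$ in $\mathcal Z_i$ is the linear interpolation of $\rho^2/2$ at the integers. In particular, $\rho^2/2\le C_i(\rho)\le\rho^2/2+1/8$.*

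**Proof:** The case $i=0$ is clear. Suppose that $x$ units cross $\mathcal Z_{i-1}$. The two new costly arcs then carry $\rho-x$ in total, and the two new free arcs carry $\rho+x$. Thus $0\le x\le\min\{\rho,2b-\rho\}$, and equal splitting makes every such $x$ feasible.

The cost $C_{i-1}(x)+b(\rho-x)$ decreases in $x$, because all slopes of $C_{i-1}$ are below $b$. So $C_i(\rho)=C_{i-1}(\rho)$ for $\rho\le b$, and $C_i(\rho)=C_{i-1}(2b-\rho)+2b(\rho-b)$ for $\rho\ge b$. Both expressions equal $\rho^2/2$ at integers and are linear in between. □

**Theorem 5.2** *Let $0<\varepsilon\le10^{-3}$, and let $J$ and $K$ be positive integers. There is a free flow instance with $K$ commodities, $O(J\log\frac1\varepsilon)$ nodes and arcs, and storage capacities in $\{0,\infty\}$, in which every schedule of cost at most $(1+\varepsilon)\mathsf{OPT}$ has at least $JK/(28\sqrt\varepsilon)$ pieces.*

**Proof:** Let $T=2^k$ be the least power of two with $T^2\ge4/\varepsilon$. Take $J$ copies of $\mathcal Z_k$ and identify their sinks. Storage is unlimited at the sources and zero at the inner nodes. Number the pairs (copy, commodity) by $i=0,\dots,JK-1$, and put $\theta_i=T^{2i}$. Pair $i$ has supply $T^2/2$ and holding cost $1/\theta_i$ at its source, and its arc capacities are those of $\mathcal Z_k$ divided by $\theta_i$.

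Measure time for pair $i$ in units of $\theta_i$, and let $\rho(t)$ be its outflow rate in these units. Then $\int\rho=T^2/2$, and its holding cost is $\int t\rho(t)\,dt$. By Lemma 5.1, its total cost is at least

$$\int_0^\infty\Big[\frac{\rho^2}{2}+t\rho\Big]dt\ \ge\ \frac{T^3}{3}+\frac12\int_0^T\big(\rho(t)-(T-t)\big)^2dt. \tag{8}$$

To obtain this inequality, complete the square on $[0,T]$ and use $t\rho\ge T\rho$ for $t>T$.

For an upper bound on $\mathsf{OPT}$, serve the pairs in order, each with the rate profile $T-t$. In its own time units, pair $i$ waits at most $2/T$ before it starts, which costs at most $T$. Hence

$$\mathsf{OPT}\le JK\,(T^3/3+T/8+T)\le(1+\varepsilon)JK\,T^3/3.$$

Now take a schedule of cost at most $(1+\varepsilon)\mathsf{OPT}$, and suppose that $N_i$ of its pieces meet $(\theta_iT/2,\theta_iT)$. On an interval of length $\ell$ where $\rho$ is constant, the last integral in (8) is at least $\ell^3/12$. So pair $i$ costs at least

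$$\frac{T^3}{3}\Big(1+\frac1{64N_i^2}\Big).$$

The mean of $1/(64N_i^2)$ is therefore at most $(1+\varepsilon)^2-1\le3\varepsilon$. By convexity, the mean of $N_i$ is at least $(192\varepsilon)^{-1/2}$. The $JK$ intervals are disjoint, so the number of breakpoints inside them is at least

$$JK\big((192\varepsilon)^{-1/2}-1\big)\ge JK/(28\sqrt\varepsilon).\qquad\square$$

For $J=K=1$, the instance has input length $O(\log^2\frac1\varepsilon)$. So for any $\gamma<\frac12$, no bound of the form $\varepsilon^{-\gamma}$ times a polynomial in the input length holds, even for one commodity.

### 5.2 General dynamics

The next construction applies the reflection technique of Ben-Tal and Nemirovski [3] (see also [10]) to a hyperbola in place of a circle.

**Theorem 5.3** *For each $k\ge2$ there is an instance of (D) with $O(k)$ buffers, activities and resources, and with $\log\kappa=O(k2^k)$, in which every schedule of cost at most $2\,\mathsf{OPT}$ has at least $(2^k-2)/9$ pieces.*

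**Proof:** Let $\Pi_i$ be the set of points $(u,v)$ with $2^{-s}u+2^sv\ge1$ for all integers $0\le s<2^i$. Put $b=2^{2^{i+1}-1}$. We claim that $(u,v)\in\Pi_{i+1}$ exactly when

$$\big(u',\ v+(u-u')/b\big)\in\Pi_i\qquad\text{for some }u'\le\min\{u,bv\}.$$

Indeed, the left side of each inequality of $\Pi_i$ at this point increases with $u'$. At $u'=u$ these inequalities are the first half of those of $\Pi_{i+1}$, and at $u'=bv$ they are the second half. This proves the claim. Thus $\Pi_k$ is the projection of a system of $2k+1$ inequalities in $u$, $v$ and $k$ further variables. Its coefficients can be made integral with $O(2^k)$ bits each.

Let $S=2^k$ and $T=2^{S-1}$, and define

$$\varphi(u)=\min\{v\ge0:(u,v)\in\Pi_k\}=\max_{0\le s<S}\,2^{-s}\max\{1-2^{-s}u,0\}.$$

This function is nonincreasing, and it is positive exactly for $u<T$. Also $\int_0^\infty\varphi\le S/2$. For $0\le t\le T/2$, choosing the least $s\ge0$ with $2^s\ge2t$ shows that $\varphi(t)\ge1/(8(1+t))$.

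Create a buffer of holding cost 1 for $v$, and a buffer of holding cost 0 for the slack of each inequality. Start from a rational solution of the system with $(u,v)=(0,1)$. One activity raises $u$ and has capacity 1. Each other variable has one activity that raises it and one that lowers it. These activities change the slack buffers accordingly. Each slack buffer also has an activity that discards its contents. Each activity uses its own resource, storage is unlimited, and flow costs are zero. The bound on $\kappa$ follows from Hadamard's inequality.

Lift the corners of the graph of $\varphi$ to solutions of the system, and interpolate linearly. Choose the remaining capacities large enough to follow this path with $u=t$. After following it, discard the slacks. This shows that $\mathsf{OPT}\le S/2$.

Conversely, every control keeps $(u,v)\in\Pi_k$, $v\ge0$ and $u\le t$, so $H(t)\ge\varphi(t)$. Given a schedule, let $t_N$ be its first breakpoint beyond $T/2$. For $l\le N$, piece $l$ costs at least $\frac12(t_l-t_{l-1})\varphi(t_{l-1})$. By the arithmetic-geometric mean inequality, the total cost is at least

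$$\frac1{16}\sum_{l=1}^N\Big(\frac{1+t_l}{1+t_{l-1}}-1\Big)\ge\frac N{16}\big(2^{(S-2)/N}-1\big).$$

If this is at most $S$, then $y=(S-2)/N$ satisfies $(2^y-1)/y\le16S/(S-2)\le32$. Hence $y<9$, and $N\ge(S-2)/9$. □

## 6 Conclusions

For MHC with constant data, linear costs and finite arc capacities, we have given an algorithm with three guarantees:

- its cost is at most $(1+\varepsilon)\mathsf{OPT}$, with no additive term;
- its number of arithmetic operations is independent of the numerical data;
- its number of pieces is at most $\varepsilon^{-1/2}$ times a polynomial in the combinatorial size.

For free flow the exponent $\frac12$ is optimal. When storage capacities are zero or infinite, the dependence on $n$ and $K$ is also optimal up to logarithmic factors. For general storage capacities, a factor of about $m$ remains between our upper and lower bounds. We also leave open the case of time-varying data, where our shortcuts do not apply because they shift the rest of the schedule in time.
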